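# Beyond a Single Stopping Time: Adaptive Parameter Selection for Kernel-Based Gradient Descent in Every $L^p$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a data-driven rule that stops kernel-based gradient descent (KGD) separately at each query point. For any bounded kernel, the resulting predictor adapts to the regularity of the target and to the capacity of the kernel in every $L^p$ norm, $2\le p<\infty$. Under a covering condition it also adapts in the supremum norm. Matching lower bounds show that the rates are minimax, logarithms included, and that they have an elbow in $p$. For $2<p<\infty$, every rule that returns a single iterate loses a power of the sample size in the worst case. The results extend and sharpen the main theorem of Liu, Lei, Chang and Lin (2026), which covers three Hilbert norms.

## 1 Introduction

The accuracy of KGD depends on the number of iterations, which has to be chosen from the data. A good choice should need no knowledge of the regularity $r$ of the target or of the capacity index $s$ of the kernel. Ideally, it should not depend on the metric in which the error is judged either.

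Two families of methods come with optimality guarantees. Splitting methods (Caponnetto and Yao, 2010) are tied to the mean squared prediction error. Bias–variance methods compare iterates with one another and can serve several metrics at once. Blanchard, Mathé and Mücke (2019) treat the prediction norm and the norm of the reproducing kernel Hilbert space (RKHS) together, up to an iterated logarithm. The main theorem of Liu et al. (2026, Theorem 6) states that their backward selection principle (BSP) attains $n^{-r/(2r+s)}$ in the $L^2$ and empirical norms, and $n^{-(r-1/2)/(2r+s)}$ in the RKHS norm.

These are all Hilbert norms. The $L^p$ norms with $p>2$ give more weight to errors concentrated on small regions, and they control the risk when the test distribution changes. Put $\vartheta=1/2-1/p$. Interpolating the bounds for BSP gives the $L^p$ rate $n^{-(r-\vartheta)/(2r+s)}$.

This paper determines the optimal $L^p$ rate and attains it adaptively. Under the same noise, regularity and capacity assumptions, the rate is
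$$
n^{-\frac{r-(1-s)\vartheta}{2r+s}}\quad (p<2+4r),\qquad\qquad \Big(\frac{\log n}{n}\Big)^{\frac{r-\vartheta}{2r}}\quad (p\ge 2+4r).
$$
This is smaller by a power of $n$ for every $2<p<\infty$.

Our main contribution is Theorem 1: one predictor, which is not given $r$, $s$ or $p$, attains all these rates. It also adapts to an embedding exponent when the kernel has one. Theorem 2 is a companion result that removes the excess logarithms from the three Hilbert-norm bounds of Liu et al. Theorem 3 shows that the $L^p$ rates are minimax, that no single iterate attains them, and that for large $p$ they are incompatible with optimality in the RKHS norm. The main new device is a family of backward tests that sets the pointwise thresholds from the sample.

Section 2 defines the rule and discusses earlier work. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

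## 2 KGD with local backward selection

### 2.1 The selection strategy

Let $D=\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times\mathbb R$ with $n\ge3$. Let $K$ be a measurable kernel with separable RKHS $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)<\infty$. We take a step size $0<\beta\le\kappa^{-2}$. After replacing $K$ by $\beta K$, we may assume $\beta=1$ and $\kappa\le1$. With $K_x=K(x,\cdot)$, KGD reads
$$
f_0=0,\qquad f_{t+1}=f_t-\frac1n\sum_{i=1}^n(f_t(x_i)-y_i)K_{x_i}.
$$
Write
$$
L_{K,D}=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad \|f\|_D^2=\frac1n\sum_if(x_i)^2,\qquad \|f\|_{D,t}^2=\|f\|_D^2+t^{-1}\|f\|_K^2 .
$$
The ridge leverage of a point (Alaoui and Mahoney, 2015) and the empirical effective dimension are
$$
\mathcal N_{D,x}(\lambda)=\langle K_x,(L_{K,D}+\lambda)^{-1}K_x\rangle_K,\qquad \mathcal N_D(\lambda)=\frac1n\sum_i\mathcal N_{D,x_i}(\lambda).
$$

Like BSP, our rule takes as inputs a noise bound $M$ and a confidence level $\delta\in(0,1)$. Set
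$$
\ell=16+\log\frac1\delta,\qquad \Lambda=\ell+\log n,\qquad \nu=\frac{30M\Lambda^{3/2}}{\sqrt n},
$$
$$
v_t(x)=4M\sqrt{\frac{\mathcal N_{D,x}(1/t)}n},\qquad W_t=4M\sqrt{\frac{\mathcal N_D(1/t)+1}n}.
$$
Let $\mathcal T$ be the set of powers of two in $[1,n/(20\Lambda)]$, and write $t^-=\lfloor t/2\rfloor$.

Thresholds will be multiples of $v_t(x)$, and we call the multipliers *heights*. Put $z_{\min}=2\sqrt\ell$ and $z^*=3\sqrt\Lambda$. Let $\mathcal Z$ consist of $z^*$ and of those numbers $z_{\min},z_{\min}+1,z_{\min}+2,\dots$ that are below $z^*$. Define the tolerances
$$
\theta_{t,z}=e^{-z}W_t+\nu\quad(z<z^*),\qquad \theta_{t,z^*}=0 .
$$
The largest height is $\bar z=A\sqrt\Lambda$, where $A$ is chosen in one of two ways.

- The *default version* takes $A=2\log\Lambda$ and applies to every kernel.
- The *covering version* takes $A=d_0+3$. It applies when $\{K_x:x\in\mathcal X\}$ contains an $n^{-2}$-net for $\|\cdot\|_K$ with at most $n^{d_0}$ elements. A Hölder kernel on a bounded Euclidean set satisfies this with $d_0>0$ independent of $n$.

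**Definition 1 (Local backward selection, LBS).** Call $(t,z)\in\mathcal T\times\mathcal Z$ *active* if
$$
\big\|\big(|f_t-f_{t^-}|-zv_t\big)_+\big\|_D>2\theta_{t,z}.\tag{1}
$$
For $t\in\mathcal T$, let $z_t$ be the smallest $z$ such that $(t',z)$ is active for some $t'\ge t$. If there is none, put $z_t=\bar z$. For $x\in\mathcal X$, let $\hat t(x)$ be the smallest $t\in\{0\}\cup\mathcal T$ such that
$$
|f_{t'}(x)-f_t(x)|\le4z_{t'}v_{t'}(x)\qquad\text{for all }t'\in\mathcal T,\ t'>t.\tag{2}
$$
The predictor is $\hat f(x)=f_{\hat t(x)}(x)$.

The function $\hat f$ need not belong to $\mathcal H_K$. When an element of $\mathcal H_K$ is required, the same run of KGD supplies one.

**Definition 2 (Global selection).** Let $\mathcal T'$ be the set of powers of two in $[1,n]$. Let $\hat t$ be the smallest $t\in\{0\}\cup\mathcal T'$ such that $\|f_{t'}-f_t\|_{D,t'}\le12\ell W_{t'}$ for all $t'\in\mathcal T'$ with $t'>t$.

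⋄ **Relation to BSP.** With $z=0$, test (1) would compare an increment of KGD with the empirical effective dimension, as BSP does. LBS runs one backward search for each height and counts only the part of the increment above that height.

⋄ **Why the heights are selected.** A fixed height of order $\sqrt{\log n}$ costs a logarithm for small $p$. A constant height lets too much noise through. Test (1) lowers the height only at iterations where the sample shows signal.

⋄ **Cost.** Let $\mathbb K$ be the kernel matrix and $k_x=(K(x_i,x))_i$. Then
$$
\mathcal N_{D,x}(\lambda)=\lambda^{-1}\{K(x,x)-k_x^\top(\mathbb K+n\lambda)^{-1}k_x\}.
$$
One eigendecomposition, which BSP also needs, gives all the $z_t$ in $O(n^3)$ operations. Each query then costs $O(n^2)$. The sample is never split.

### 2.2 Related works

• **Global rules for kernel methods.** Hold-out, the Lepskii principle of Blanchard et al. (2019), the discrepancy principle (Celisse and Wahl, 2021), the rule of Lin (2024) and BSP all select one parameter. So do the recent random-feature rules of Wang, Chen and Wang (2026) and Nguyen and Mücke (2026). Theorem 3(b) applies to any such rule when it is used to select an iterate of KGD. Definition 2 is the rule of Blanchard et al. with a smaller threshold, and Theorem 2 refines their argument.

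• **Stronger norms.** Fischer and Steinwart (2020) obtain rates in the Hilbert norms between $L^2$ and $\mathcal H_K$, and these imply $L^p$ bounds by embedding. Cheng, Chen and Lin (2026) obtain supremum-norm rates for KGD within a factor $n^\epsilon$ of optimal. Their stopping time depends on the regularity, and they assume the smallest possible embedding index.

• **Spatial adaptation.** For Sobolev and Besov classes, the elbow in $p$ and the failure of linear estimators are classical (Nemirovskii, 1985; Donoho et al., 1995). Comparison (2) follows Lepski, Mammen and Spokoiny (1997). Adaptation without logarithmic loss below the elbow, for a prescribed $p$, was obtained for classical smoothness classes by Juditsky (1997) and Lepski (2015). Lowering a threshold according to observed exceedances is the idea of false discovery rate thresholding (Abramovich et al., 2006). Those methods use a known basis or Euclidean localization. Here the input space has no geometry, and the eigenfunctions depend on an unknown distribution.

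## 3 Theoretical behaviors

### 3.1 Bias and variance at a point

The sample is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_p$ for the norm of $L^p(\rho_X)$, $\|\cdot\|_\rho=\|\cdot\|_2$, and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$. Let
$$
L_K=\int K_x\otimes K_x\,d\rho_X,\qquad \mathcal N_x(\lambda)=\langle K_x,(L_K+\lambda)^{-1}K_x\rangle_K,\qquad \mathcal N(\lambda)=\int\mathcal N_x(\lambda)\,d\rho_X .
$$

**Assumption 1 (Noise).** The noise $\varepsilon=y-f_\rho(x)$ satisfies $E[|\varepsilon|^k\mid x]\le\frac12k!M^k$ for all integers $k\ge2$.

**Assumption 2 (Regularity).** $f_\rho=L_K^{r-1/2}u_\rho$ with $r\ge1/2$ and $\|u_\rho\|_K\le R$.

**Assumption 3 (Capacity).** For some $0<s\le\alpha\le1$ and $c_0\ge1$, and all $t\ge1$,
$$
\mathcal N(1/t)\le c_0t^s,\qquad \sup_x\mathcal N_x(1/t)\le c_0t^\alpha .
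$$

The noise condition of Liu et al. implies Assumption 1, with $M$ the larger of their two constants. Assumption 2 is their condition $f_\rho=L_K^rh_\rho$, written in $\mathcal H_K$. The first part of Assumption 3 follows from their eigenvalue condition $\sigma_i\le ci^{-1/s}$. The second part always holds with $\alpha=1$. Thus **the case $\alpha=1$ adds no hypothesis**.

Throughout, $C$ and $c$ are positive constants that may depend on $r,s,\alpha,c_0,R,M,p,d_0$, but not on $n$ or $\delta$. Decompose the error as $f_t-f_\rho=b_t+\xi_t$, where
$$
b_t=-(I-L_{K,D})^tf_\rho
$$
is the bias and $\xi_t$ is linear in the noise. Put
$$
d_t=b_t-b_{t^-},\qquad m_t=\min\{|d_t|,z_tv_t\},\qquad B_t=\|b_{t^-}\|_{D,t}.
$$
Unless stated otherwise, sums and maxima over $t$ run through $\mathcal T$.

**Proposition 1.** For every $t_1\in\mathcal T$, at every point of $\mathcal X$,
$$
|\hat f-f_\rho|\le6\Big\{\sum_{t\le t_1}m_t+\max_{t\ge t_1}|b_t|+\max_t\big(|\xi_t|-z_tv_t\big)_+\Big\}.
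$$

The first term is signal missed because the heights are large. The last is noise admitted because they are small.

### 3.2 Range of the selected heights

Let $\pi(z)=\exp(-z\min\{z,\sqrt\Lambda\})$. Up to a factor two, this bounds the probability that the noise at a point exceeds height $z$. Call $t$ *live* if $B_t\ge M\sqrt{\Lambda/n}$.

**Proposition 2 (The heights are not too small).** Under Assumptions 1 and 2 there are numbers $\underline z_t\ge z_{\min}$, depending on the sample only through the inputs, with the following properties. With confidence $1-5e^{-\ell}$, we have $z_t\ge\underline z_t$ for all $t\in\mathcal T$. If $t$ is not live, then $\underline z_t=\bar z$. If $t$ is live, then
$$
\pi(\underline z_t)W_t^2\le e^{-\ell}\min\{W_t^2,B_t^2\}.\tag{3}
$$

For the opposite direction, define the deterministic quantities
$$
\bar v_t=4M\sqrt{2c_0t^\alpha/n},\qquad \eta=(\ell+2\log\Lambda)/\sqrt n .
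$$

**Proposition 3 (The heights are not too large).** Under Assumptions 1–3, with confidence $1-11e^{-\ell}$, the following hold for all $t\in\mathcal T$:
$$
\big\|(|d_t|-2z\bar v_t)_+\big\|_\rho\le C(\theta_{t,z}+\eta)\qquad\text{for all }z\in\mathcal Z\text{ with }z<z_t,\tag{4}
$$
$$
\|m_t\|_\rho+\|m_t\|_D\le C(\sqrt\ell\,W_t+\nu).\tag{5}
$$

Test (1) sees only the sample points, whereas (4) controls the missed signal on new points.

### 3.3 Optimal error bounds

For $2\le p\le\infty$ and $\vartheta=1/2-1/p$, set
$$
a_p=\frac{r-(\alpha-s)\vartheta}{2r+s},\qquad a_p'=\frac{r-\alpha\vartheta}{2r},\qquad p^*=2+\frac{4r}\alpha,
$$
$$
\psi_p(n)=\begin{cases}n^{-a_p},&p<p^*,\\ (\log n/n)^{a'_p},&p\ge p^*.\end{cases}
$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $\hat f$ be given by either version of LBS. For every $p\in[2,\infty)$, with confidence $1-\delta$,
$$
\|\hat f-f_\rho\|_p\le C\ell^2\,\psi_p(n)\qquad\text{and}\qquad\|\hat f-f_\rho\|_D\le C\ell^2\,n^{-r/(2r+s)}.
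$$
For the covering version, the statement also holds for $p=\infty$.

The predictor does not depend on $r,s,\alpha,R,c_0$ or $p$. There is no logarithm below the elbow $p^*$ and no additional one at it. If $\alpha=s$, the $L^2$ rate persists for all $p<p^*$, as it does for Sobolev classes. To our knowledge, the rates for $\alpha>s$ are new even without adaptation.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\bar t\ge1$ be any number with $\bar t^{\,2r}(\mathcal N(1/\bar t)+1)\le n$. With confidence $1-\delta$,
$$
\max\big\{\|f_{\hat t}-f_\rho\|_\rho,\ \|f_{\hat t}-f_\rho\|_D,\ \bar t^{-1/2}\|f_{\hat t}-f_\rho\|_K\big\}\le C\ell\,\bar t^{-r},
$$
where $C$ depends only on $r,R,M$.

In the three spectral regimes of Liu et al., $\mathcal N(1/t)$ is at most $N$, $Ct^s$ and $C\sqrt{\log(et)}$, respectively. Take $\bar t=\max\{1,ce_n^{-1/r}\}$ with $e_n$ as in the last column below. The first two errors are then at most $C\ell e_n$, and the RKHS error is at most $C\ell e_n^{1-1/(2r)}$. The bounds of Liu et al. have the same form, with the middle column in place of $e_n$ and a fourth power of $\log(16/\delta)$.

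| Spectrum | Liu et al. (2026) | Theorem 2 |
|---|---|---|
| rank $N$ | $\sqrt{N/n}\,\log n$ | $\sqrt{N/n}$ |
| $\sigma_i\le ci^{-1/s}$ | $n^{-r/(2r+s)}$ | $n^{-r/(2r+s)}$ |
| $\sigma_i\le c_1e^{-c_2i^2}$ | $n^{-1/2}\log n$ | $n^{-1/2}(\log n)^{1/4}$ |

### 3.4 Lower bounds

**Theorem 3.** Fix $r\ge1/2$ and $0<s\le\alpha\le1$ with $s<1$. Let the noise be $N(0,M^2)$. There are a kernel and a marginal $\rho_X$, independent of $n$, that satisfy Assumption 3, have eigenvalues $\sigma_i\asymp i^{-1/s}$, and have the following properties for all large $n$.

**(a)** Let $2\le p\le\infty$. For every estimator $\tilde f$ there is an $f_\rho$ satisfying Assumption 2 such that $\|\tilde f-f_\rho\|_p\ge c\,\psi_p(n)$ with probability at least $1/2$.

**(b)** Let $s<\alpha$ and $2<p<\infty$. There is an $f_\rho$ satisfying Assumption 2 such that, with probability at least $1/2$,
$$
\inf_{t\ge0}\|f_t-f_\rho\|_p\ge c\,n^{-\frac{r-\alpha\vartheta}{2r+2s/p}}.
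$$

**(c)** Let $\alpha=1$, $2\le p\le\infty$, $C_1>0$ and $\gamma_n=n^{-(r-1/2)/(2r+s)}$. For every estimator $\tilde f$ with values in $\mathcal H_K$ there is a distribution satisfying Assumptions 1–3, with a modified marginal and $c_0+1$ in place of $c_0$, under which, with probability at least $1/4$,
$$
\|\tilde f-f_\rho\|_K>C_1\gamma_n\qquad\text{or}\qquad\|\tilde f-f_\rho\|_p\ge c\,n^{-1/p}\gamma_n .
$$
Here $c$ also depends on $C_1$.

The exponent in (b) is smaller than $a'_p$, because its denominator is larger. It is also smaller than $a_p$: it is below $1/2$, and adding $s\vartheta$ to its numerator and $2s\vartheta$ to its denominator produces $a_p$. Hence even an oracle choice of one iterate loses a power of $n$. The table compares the rates for $\alpha=1$.

| Method | $L^p$ error | $r=s=\frac12,\ p=4$ |
|---|---|---|
| BSP, by interpolation | $n^{-(r-\vartheta)/(2r+s)}$ | $n^{-1/6}$ |
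| Best single iterate, lower bound | $n^{-(r-\vartheta)/(2r+2s/p)}$ | $n^{-1/5}$ |
| LBS, minimax | $\psi_p(n)$ | $(\log n/n)^{1/4}$ |

If $r>1/2$ and $p>2+4r/s$, then $n^{-1/p}\gamma_n$ exceeds $\psi_p(n)$ by a power of $n$. By (c), no estimator can then satisfy both Theorem 1 and Theorem 2. This is why the procedure has two outputs.

## 4 Further discussion

Under the usual assumptions, one run of KGD contains enough information to be optimal in every $L^p$ norm, provided that different iterates are read at different points.

As in Liu et al. (2026), we assume $r\ge1/2$ and a known noise bound. The numerical constants were chosen to keep the proofs short, and we report no experiments. The lower bounds establish optimality over the class described by the assumptions, so an individual kernel may allow faster rates. Finding the optimal $L^p$ rate for each kernel is a natural next question.

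## Appendix A: Representations and concentration estimates

Write $L=L_K$ and $\hat L=L_{K,D}$. Both have spectrum in $[0,1]$. With $g_t(u)=\sum_{k<t}(1-u)^k$, induction gives
$$
\xi_t=g_t(\hat L)\,\frac1n\sum_i\varepsilon_iK_{x_i},\qquad 0\le g_t(u)\le\frac2{u+1/t}.
$$
Put $\zeta_t=\xi_t-\xi_{t^-}$, so that $f_t-f_{t^-}=d_t+\zeta_t$. Since $\|f\|_{D,t}=\|(\hat L+1/t)^{1/2}f\|_K$, the Cauchy–Schwarz inequality gives
$$
|f(x)|\le\mathcal N_{D,x}(1/t)^{1/2}\|f\|_{D,t}.\tag{A1}
$$
All leverages and effective dimensions at $\lambda=1/t$ are nondecreasing in $t$ and at most $t$. In particular, $v_t\le M$ and $W_t\le M$ on $\mathcal T$. Also $\|v_t\|_D\le W_t$, $|\mathcal T|\le\log_2n\le2\Lambda$ and $|\mathcal Z|+1\le\Lambda$.

We use four standard inequalities.

**(I1)** (Pinelis and Sakhanenko, 1986.) Let $X_i$ be independent centered vectors in a Hilbert space, with $\sum_iE\|X_i\|^k\le\frac12k!\,\sigma^2h^{k-2}$ for all $k\ge2$. Then
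$$
P\Big(\Big\|\sum_iX_i\Big\|>y\Big)\le2\exp\Big(-\frac{y^2}{2(\sigma^2+hy)}\Big).
$$

**(I2)** (Scalar Bernstein inequality.) The average of $n$ i.i.d. variables in $[0,h]$ with mean $\mu$ lies within $\mu/2+2hy/n$ of $\mu$, with probability at least $1-2e^{-y}$.

**(I3)** (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert spaces.) Let $X_i$ be independent centered self-adjoint operators with $\|X_i\|\le h$ and $\sum_iEX_i^2\preceq V$. For $y\ge\|V\|^{1/2}+h/3$,
$$
P\Big(\Big\|\sum_iX_i\Big\|\ge y\Big)\le8\,\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+hy/3}\Big).
$$

**(I4)** (Talagrand's inequality; Boucheron et al., 2013, Theorem 7.12.) A convex 1-Lipschitz function of independent variables, each taking values in an interval of length $h$, exceeds its median by more than $y$ with probability at most $2e^{-y^2/(4h^2)}$.

Let $E_0$ be the event $\|L-\hat L\|_{HS}\le6\sqrt{\ell/n}$. It has probability at least $1-2e^{-\ell}$ by (I1), and it is certain if $\ell>n$. For $t\ge1$, let $E_t$ be the event
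$$
L+1/t\preceq2(\hat L+1/t),\qquad \frac13\le\frac{\mathcal N_D(1/t)+1}{\mathcal N(1/t)+1}\le3 .
$$
The event $E_1$ is certain. On $E_t$ we have $\mathcal N_{D,x}(1/t)\le2\mathcal N_x(1/t)$, and
$$
\|f\|_\rho\le\sqrt2\|f\|_{D,t},\qquad\|v_t\|_\rho\le3W_t,\qquad v_t\le\bar v_t,\qquad W_t^2\le Ct^s/n.\tag{A2}
$$
Only the last two bounds use Assumption 3.

**Lemma A.1.** $P(E_t^c)\le10(\mathcal N(1/t)+1)e^{-n/(10t)}$. In particular, all the events $E_t$, $t\in\mathcal T$, hold together with confidence $1-e^{-\ell}$.

*Proof.* We may assume $t\le n/10$. Write $\mathcal N=\mathcal N(1/t)$ and $q_i=(L+1/t)^{-1/2}K_{x_i}$. Then $\|q_i\|^2\le t$, and $\Sigma=E\,q_i\otimes q_i\preceq I$ has trace $\mathcal N$. Let $\Sigma'$ be $\Sigma$ with its largest eigenvalue raised to one.

Apply (I3) to $q_i\otimes q_i-\Sigma$, with $h=t$, $V=nt\Sigma'$ and $y=n/2$. Outside an event of probability $8(\mathcal N+1)e^{-n/(10t)}$,
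$$
\tfrac12(L+1/t)\preceq\hat L+1/t\preceq\tfrac32(L+1/t).
$$
Then $\frac23Q\le\mathcal N_D(1/t)\le2Q$, where $Q=\frac1n\sum_i\|q_i\|^2$. By (I2), $|Q-\mathcal N|\le\mathcal N/2+1/5$ outside an event of probability $2e^{-n/(10t)}$. These bounds imply $E_t$. Finally, $\sum_{t\in\mathcal T}10(t+1)e^{-2\Lambda}\le e^{-\ell}$. ∎

**Lemma A.2.** Let $1\le t_*\le n^{1/(2r)}$. On $E_0\cap E_{t_*}$, with $t$ ranging over all powers of two,
$$
\|b_t\|_{D,t}\le B_t\le C\sqrt\ell\,t^{-1/2}\min\{t,t_*\}^{1/2-r},\qquad\sum_{t\le t_*}t^{2r}\|d_t\|_{D,t}^2\le C\ell .
$$

*Proof.* Put $a=r-1/2$. We first show that
$$
\|(\hat L+1/t_*)^{-a}L^a\|\le C\sqrt\ell .
$$
For $a\le1/2$, this follows from $E_{t_*}$ and the operator monotonicity of $u^{2a}$. For $a>1/2$, the norm is at most $1+t_*^a\|L^a-\hat L^a\|$, and we use two standard perturbation bounds (Bhatia, 1997).

- If $1/2<a\le1$, then $\|L^a-\hat L^a\|\le\|L-\hat L\|^a$ and $t_*\le\sqrt n$.
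- If $a>1$, then $\|L^a-\hat L^a\|\le a\|L-\hat L\|_{HS}$ and $t_*^a\le\sqrt n$.

In both cases $E_0$ gives the claim. Hence $f_\rho=(\hat L+1/t_*)^a\hat u$ with $\|\hat u\|_K\le C\sqrt\ell$.

For $u\in[0,1]$ we have $u+1/t_*\le(1+tu)/\min\{t,t_*\}$, and
$$
(1-u)^{t^-}\le e^{(1-tu)/2},\qquad0\le(1-u)^{t^-}-(1-u)^t\le tu\,e^{(1-tu)/2}.
$$
By spectral calculus, the first assertion reduces to the boundedness of $(1+y)^re^{-y/2}$ on $y\ge0$. The second reduces to
$$
\sup_{u\ge0}\sum_{j\ge0}(2^ju)^2(1+2^ju)^{2r}e^{-2^ju}<\infty ,
$$
which holds because the terms decay geometrically on both sides of $2^ju=1$. ∎

**Lemma A.3.** Condition on the inputs, and let $t$ range over $\mathcal T$.

(a) Let $X$ be $\xi_t(x)$ or $\zeta_t(x)$. For $z\ge1$ and $2\le p<\infty$,
$$
P(|X|>zv_t(x))\le2\pi(z),\qquad E\big(|X|-zv_t(x)\big)_+^p\le2\Gamma(p+1)\,\pi(z)\,v_t(x)^p .
$$

(b) With confidence $1-5e^{-\ell}$, for all $t$, all $i$ and all $z\in\mathcal Z$,
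$$
|\zeta_t(x_i)|\le2\sqrt\Lambda\,v_t(x_i),\qquad\big\|(|\zeta_t|-zv_t)_+\big\|_D\le\theta_{t,z}.
$$

(c) In the covering version, with confidence $1-4e^{-\ell}$, we have $|\xi_t(x)|\le\bar zv_t(x)+C/n$ for all $t$ and $x$.

*Proof.* (a) We have $X=\sum_iw_i\varepsilon_i$, where $w_i=n^{-1}\langle g(\hat L)K_x,K_{x_i}\rangle_K$ and $0\le g(u)\le2/(u+1/t)$. Therefore
$$
\sum_iw_i^2\le\frac4n\,\mathcal N_{D,x}(1/t),\qquad\max_i|w_i|\le\frac2n\sqrt{t\,\mathcal N_{D,x}(1/t)}.
$$
Since $t/n\le1/(20\Lambda)$, (I1) bounds the tail by $2\exp\{-2z^2/(1+z/\sqrt\Lambda)\}\le2\pi(z)$. For the moment bound, integrate the tail and use $\pi(z+y)\le\pi(z)e^{-y}$.

(b) By (a), the first claim fails with probability at most $2n|\mathcal T|e^{-2\Lambda}\le2e^{-\ell}$. It implies the second claim for $z=z^*$.

For $z\ge z_{\min}$, the inequalities $\min\{z,\sqrt\Lambda\}\ge\sqrt\ell\ge4$ give
$$
\pi(z)\le e^{-z\sqrt\ell}\le e^{-2z}e^{-\ell}.\tag{A3}
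$$
Fix $t$ and $z<z^*$, and regard $F=\|(|\zeta_t|-zv_t)_+\|_D$ as a function of the noise vector. The vector $(\zeta_t(x_i))_i$ is the image of the noise under the contraction $(I-\mathbb K/n)^{t^-}-(I-\mathbb K/n)^t$. Hence $F$ is convex and $n^{-1/2}$-Lipschitz. By (a), (A3) and Markov's inequality, $P(F>e^{-z}W_t)\le4e^{-\ell}$.

By (I1), the event $\Omega=\{\max_i|\varepsilon_i|\le5M\Lambda\}$ fails with probability at most $2ne^{-2\Lambda}\le2e^{-\ell}$. Given $\Omega$, the noise variables remain independent, and the median of $F$ is at most $e^{-z}W_t$. Then (I4) yields
$$
P(F>e^{-z}W_t+\nu\mid\Omega)\le2e^{-2\Lambda}.
$$
The union over at most $2\Lambda^2$ pairs $(t,z)$ has conditional probability at most $e^{-\ell}$.

(c) By (a), $|\xi_t|\le\bar zv_t$ holds on the net for all $t$, outside an event of probability $2n^{d_0+1}e^{-A\Lambda}\le2e^{-\ell}$. On $\Omega$ we have $\|\xi_t\|_K\le5M\Lambda t\le Mn$. As a function of $K_x$, the quantity $\bar zv_t(x)$ is Lipschitz with constant $4M\bar z\sqrt{t/n}\le AM$. Moving to the nearest point of the net therefore costs at most $C/n$. ∎

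The next lemma transfers bounds from the sample points to $\rho_X$.

**Lemma A.4.** Outside an event of probability $5e^{-\ell}$, the following holds on $\bigcap_{t\in\mathcal T}E_t$. For all $t\in\mathcal T$ and all $\tau\in\{0\}\cup\{2z\bar v_t:z\in\mathcal Z\}$,
$$
\big\|(|d_t|-\tau)_+\big\|_\rho\le\sqrt2\,\big\|(|d_t|-\tau)_+\big\|_D+C\eta .
$$

*Proof.* Put $\ell'=\ell+2\log\Lambda$. Define the deterministic functions $\bar b_k=-(I-L)^kf_\rho$ and $\bar d_t=\bar b_t-\bar b_{t^-}$. Telescoping gives
$$
b_t-\bar b_t=\sum_{k=0}^{t-1}(I-\hat L)^{t-1-k}(L-\hat L)\bar b_k .
$$
The inequality $u(1-u)^{2k}\le1/(k+1)$ has two consequences:
$$
\|\bar b_k\|_\rho^2\le\frac{R^2}{k+1},\qquad\|(I-\hat L)^{t-1-k}f\|_{D,t}^2\le\frac{2\|f\|_K^2}{t-k}.
$$
Let $Y_k=R^{-1}\sqrt{n(k+1)}\,\|(L-\hat L)\bar b_k\|_K$. The vector $(\hat L-L)\bar b_k$ is the average of the centered vectors $\bar b_k(x_i)K_{x_i}-L\bar b_k$. These have norm at most $2R$ and second moment at most $R^2/(k+1)$. For $k<n$, (I1) gives $P(Y_k>y)\le2e^{-y/6}$, and so $Ee^{Y_k/12}\le3$. Now
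$$
\|b_t-\bar b_t\|_{D,t}\le\frac{\sqrt2R}{\sqrt n}\sum_{k=0}^{t-1}\frac{Y_k}{\sqrt{(k+1)(t-k)}},
$$
and the weights in this sum add up to at most $4$. By Jensen's and Markov's inequalities, the sum is at most $48\ell'$ with probability at least $1-3e^{-\ell'}$.

Taking a union over $\mathcal T$, we get $\|d_t-\bar d_t\|_{D,t}\le C\eta$ for all $t$, with confidence $1-e^{-\ell}$. By (A2), $d_t$ and $\bar d_t$ are then within $C\eta$ of each other in both $\|\cdot\|_D$ and $\|\cdot\|_\rho$.

The function $(|\bar d_t|-\tau)_+^2$ is deterministic and bounded by $R^2$. By (I2), with probability at least $1-2e^{-\ell'}$,
$$
\|(|\bar d_t|-\tau)_+\|_\rho^2\le2\|(|\bar d_t|-\tau)_+\|_D^2+4R^2\ell'/n .
$$
There are at most $2\Lambda^2$ pairs $(t,\tau)$, so this holds for all of them with confidence $1-4e^{-\ell}$. Since $u\mapsto(|u|-\tau)_+$ is 1-Lipschitz, we may replace $\bar d_t$ by $d_t$ on both sides at a cost of $C\eta$. ∎

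## Appendix B: Proofs of the propositions

*Proof of Proposition 1.* Fix $x$ and omit it from the notation. Put $\tau_0=0$ and $\tau_t=z_tv_t$. This sequence is nondecreasing. Let $\mathcal B$ be the sum of the first two terms in the braces, and let $\mathcal E$ be the sum of all three.

We claim that $\min\{|b_{t^-}|,\tau_t\}\le\mathcal B$ for all $t\in\mathcal T$. If $t>t_1$, this holds because $t^-\ge t_1$. If $t\le t_1$, write $b_{t^-}=b_{t_1}-\sum_{t\le t'\le t_1}d_{t'}$, and use the subadditivity of $\min\{\cdot,\tau_t\}$ together with $\tau_t\le\tau_{t'}$.

Let $t^\circ$ be the largest $t\in\{0\}\cup\mathcal T$ with $\tau_t\le\mathcal B$. Every grid point $t\ge t^\circ$ has $|b_t|\le\mathcal B$. For the last grid point this is immediate, and for the others it follows from the claim at the next grid point. Hence
$$
|f_t-f_\rho|\le\tau_t+\mathcal E\qquad(t\ge t^\circ).
$$
If $\hat t(x)\le t^\circ$, then (2) gives $|\hat f-f_\rho|\le5\tau_{t^\circ}+\mathcal E\le6\mathcal E$.

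Otherwise the predecessor of $\hat t(x)$ is at least $t^\circ$ and violates (2) at some $t'\ge\hat t(x)$. Then $4\tau_{t'}<2\tau_{t'}+2\mathcal E$. So $\tau_{\hat t(x)}<\mathcal E$ and $|\hat f-f_\rho|\le2\mathcal E$. ∎

*Proof of Proposition 2.* For live $t$, let $\underline z_t$ be the smallest $z\in\mathcal Z$ with $e^{-z}W_t\le B_t$, or $z^*$ if there is none. For other $t$, put $\underline z_t=\bar z$.

Let $t$ be live. If $\underline z_t<z^*$, then (3) follows from (A3). If $\underline z_t=z^*$, it follows from $\pi(z^*)\le e^{-\ell}/n$ and $W_t^2/n\le M^2/n\le B_t^2$.

Now work on the event of Lemma A.3(b), and let $(t',z)$ be active with $t'\ge t$. We must show that $z\ge\underline z_t$. By spectral calculus, $\|d_{t'}\|_{D,t'}\le B_t$.

If $z<z^*$, the triangle inequality gives
$$
B_t\ge\|d_{t'}\|_D>\theta_{t',z}\ge e^{-z}W_t+\nu .
$$
So $t$ is live and $z\ge\underline z_t$.

If $z=z^*$, then $|d_{t'}(x_i)|>\sqrt\Lambda\,v_{t'}(x_i)$ for some $i$. By (A1), $B_t\ge4M\sqrt{\Lambda/n}$. So $t$ is live, and again $z\ge\underline z_t$. ∎

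*Proof of Proposition 3.* Work on the events of Lemmas A.1, A.3(b) and A.4. If $z<z_t$, then $(t,z)$ is not active. Since $|d_t|\le|f_t-f_{t^-}|+|\zeta_t|$, we obtain
$$
\big\|(|d_t|-2zv_t)_+\big\|_D\le3\theta_{t,z}.\tag{B1}
$$
Now $v_t\le\bar v_t$ and Lemma A.4 give (4).

If $z_t=z_{\min}$, then (5) follows from $m_t\le z_{\min}v_t$ and (A2). Otherwise (B1) applies with $z=z_{\min}$ and gives $\|d_t\|_D\le C(\sqrt\ell\,W_t+\nu)$. Lemma A.4 with $\tau=0$ gives the same bound for $\|d_t\|_\rho$, because $\eta\le C\nu$. Since $m_t\le|d_t|$, (5) follows. ∎

## Appendix C: Proofs of Theorems 1 and 2

### Proof of Theorem 1

Put $\Psi_p=(\Lambda/n)^{a'_p}$. A direct calculation gives
$$
a'_p-a_p=\frac{s\,\{r-(2r+\alpha)\vartheta\}}{2r(2r+s)},
$$
which is positive exactly when $p<p^*$. Since $0\le a'_p\le1/2$ and $\Lambda\le2\ell\log n$, it follows that
$$
n^{-1/2}\le\Psi_p\le C\sqrt\ell\,\psi_p(n)\qquad(2\le p\le\infty).\tag{C1}
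$$
If $\mathcal T$ is empty, then $\hat f=0$ and $\Lambda/n>1/20$. The error is then at most $R\le C\Psi_p$ everywhere, and we are done.

Otherwise, let $t_0=n^{1/(2r+s)}$, and let $t_1\in\mathcal T$ be the largest power of two not exceeding $(n/(20\Lambda))^{1/(2r)}$. Then
$$
t_1^{-2r}\asymp\Lambda/n,\qquad\Psi_p\asymp t_1^{\alpha\vartheta}\sqrt{\Lambda/n}.
$$
We work on $E_0$, on the events used in Appendix B and, in the covering version, on the event of Lemma A.3(c). Lemma A.2 is applied with $t_*=t_1$. Including the applications of Markov's inequality below, the total failure probability is less than $50e^{-\ell}<\delta$.

Until Step 5, $p$ is finite. We repeatedly use $\|g\|_p\le\|g\|_\infty^{2\vartheta}\|g\|_\rho^{2/p}$. Define
$$
h_t=(t^\alpha/n)^\vartheta\min\{t^s/n,\ t^{-2r}\}^{1/p}.
$$
We have $h_{t_0}=n^{-a_p}$. Below $t_0$, $h_t$ is an increasing power of $t$. Above $t_0$, it equals $n^{-\vartheta}t^{\alpha\vartheta-2r/p}$, and this exponent is negative exactly when $p<p^*$. Therefore
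$$
h_t\le n^{-a_p}\min\{t/t_0,\ t_0/t\}^c\qquad(p<p^*).\tag{C2}
$$
If $p\ge p^*$, then $p\vartheta\ge1$ because $p^*\ge4$, and so
$$
h_t^p\le C\Lambda^{-p\vartheta}\Psi_p^p\le C\Psi_p^p/\Lambda\qquad(t\le t_1).\tag{C3}
$$
We now bound the three terms of Proposition 1.

**Step 1: late bias.** Let $G=\max_{t\ge t_1}|b_t|$. For $t\ge t_1$ we have $\|b_t\|_{D,t_1}\le B_{t_1}$, so (A1) gives $\|G\|_\infty\le C\sqrt\ell\,t_1^{\alpha/2-r}$. By (A2) and Lemma A.2,
$$
\|G\|_\rho^2+\|G\|_D^2\le3\sum_{t\ge t_1}B_t^2\le C\ell\,t_1^{-2r}.
$$
Hence $\|G\|_p\le C\sqrt\ell\,\Psi_p$, and this also holds for $p=\infty$.

**Step 2: noise.** By Proposition 2, it suffices to bound the maximum of $\chi_t=(|\xi_t|-\underline z_tv_t)_+$. The expectations below are conditional on the inputs, which determine $\underline z_t$ and the set of live $t$.

First let $t$ be not live, so that $\underline z_t=\bar z$. In the covering version, $\chi_t\le C/n$ everywhere. In the default version, Lemma A.3(a) gives
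$$
E\sum_{t\text{ not live}}\|\chi_t\|_p^p\le Cne^{-A\Lambda}\le Ce^{-\ell}n^{1-A}\le Ce^{-\ell}n^{-p/2},
$$
because $A\ge2\log\log n$.

For live $t$, Lemma A.3(a), (A2) and (3) give
$$
E\|\chi_t\|_p^p\le C\pi(\underline z_t)\,\bar v_t^{\,p-2}W_t^2\le Ce^{-\ell}\,\bar v_t^{\,p-2}\min\{W_t^2,B_t^2\}.
$$
For $t\le t_1$, this is at most $Ce^{-\ell}\ell h_t^p$. By (C2) and (C3), $\sum_{t\le t_1}h_t^p\le C(\psi_p^p+\Psi_p^p)$.

If $t>t_1$ is live, then
$$
M^2\Lambda/n\le B_t^2\le C\ell\,(t_1/t)\,\Lambda/n,
$$
so $t\le C\ell t_1$. There are at most $C\ell$ such $t$, and each contributes at most $Ce^{-\ell}\ell^{p/2}\Psi_p^p$.

Markov's inequality and (C1) now show that, with confidence $1-e^{-\ell}$,
$$
\Big\|\max_t\chi_t\Big\|_p\le C\ell(\psi_p+\Psi_p)\le C\ell^{3/2}\psi_p .
$$

**Step 3: missed signal for $p\ge p^*$.** We have $m_t\le\min\{|d_t|,2z^*\bar v_t\}+m'_t$, where
$$
m'_t=\min\big\{(|d_t|-2z^*\bar v_t)_+,\ \bar z\bar v_t\big\}\,\mathbf 1\{z_t>z^*\}.
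$$
Since $\theta_{t,z^*}=0$, inequality (4) gives $\|m'_t\|_\rho\le C\eta$. Summing a geometric series,
$$
\sum_{t\le t_1}\|m'_t\|_p\le C(\bar z\bar v_{t_1})^{2\vartheta}\eta^{2/p}\le C\,\Psi_p\,A^{2\vartheta}\Big(\frac{(\ell+2\log\Lambda)^2}\Lambda\Big)^{1/p}\le C\ell\,\Psi_p .
$$
The last step uses $A\le C\log\Lambda$.

Next let $H=\max_{t\le t_1}t^r|d_t|$. By Lemma A.2 and (A2), $\|H\|_\rho^2\le C\ell$. The remaining sum satisfies
$$
S:=\sum_{t\le t_1}\min\{|d_t|,2z^*\bar v_t\}\le C\sum_{t\le t_1}\min\Big\{t^{-r}H,\ t^{\alpha/2}\sqrt{\Lambda/n}\Big\}.
$$
Following Hedberg (1972), split the sum at the value of $t$ where the two entries of the minimum agree. This gives, pointwise,
$$
S\le CH^{\alpha/(2r+\alpha)}(\Lambda/n)^{r/(2r+\alpha)}=CH^{2/p^*}\Psi_{p^*}.
$$
Thus $\|S\|_{p^*}\le C\sqrt\ell\,\Psi_{p^*}$. Using only the second entry of the minimum gives $\|S\|_\infty\le C\Psi_\infty$. Since $a'_p$ is affine in $1/p$, interpolation yields $\|S\|_p\le C\sqrt\ell\,\Psi_p$. By (C1), the missed signal has norm at most $C\ell^{3/2}\psi_p$.

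**Step 4: missed signal for $p<p^*$.** Fix $t\le t_1$ and put
$$
y=z_{\min}+(2r+s)\log_+(t/t_0)\le C\Lambda .
$$
Consider a point where $m_t>6y\bar v_t$. Let $z$ be the largest element of $\mathcal Z$ with $3z\bar v_t\le m_t$. Then $z<z_t$ and
$$
m_t\le3(|d_t|-2z\bar v_t)_+ .
$$
If $z<z^*$, maximality gives $m_t\le3(z+1)\bar v_t\le6z\bar v_t$, and hence $z>y$. If $z=z^*$, we use $m_t\le\bar z\bar v_t$. Integrating and applying (4),
$$
\|m_t\|_p^p\le C\bar v_t^{\,p-2}\Big\{y^{p-2}\|m_t\|_\rho^2+\sum_{z\in\mathcal Z,\ y<z<z^*}z^{p-2}\big(e^{-2z}W_t^2+\nu^2\big)+\bar z^{\,p-2}\eta^2\Big\}.
$$
By (5) and Lemma A.2,
$$
\|m_t\|_\rho^2+\|m_t\|_D^2\le C\ell\min\{t^s/n,t^{-2r}\}+C\nu^2.\tag{C4}
$$
The choice of $y$ gives
$$
\sum_{z\in\mathcal Z,\ z>y}z^{p-2}e^{-2z}W_t^2\le Ce^{-y}t^s/n\le C\min\{t^s/n,t^{-2r}\}.
$$
The terms in the braces that contain $\nu^2$ or $\eta^2$ add up to at most $C\Lambda^{2p}/n$. Since $t\le n^{1/(2r)}$, we also have $\bar v_t^{\,2\vartheta}n^{-1/p}\le Cn^{-a'_p}$. Therefore
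$$
\|m_t\|_p\le C\sqrt\ell\,\big(1+\log_+(t/t_0)\big)h_t+C\Lambda^2n^{-a'_p}.
$$
Sum over $t\le t_1$. By (C2), the first terms contribute at most $C\sqrt\ell\,n^{-a_p}$. The second terms contribute at most $C\ell^2(\log n)^3n^{-a'_p}\le C\ell^2n^{-a_p}$, because $a'_p>a_p$.

Steps 1–4 and Proposition 1 prove the $L^p$ bound for every finite $p$.

**Step 5: the empirical and supremum norms.** For $\|\cdot\|_D$, Step 1 has already bounded $G$. Step 2 with $p=2$ applies to the empirical measure, which is fixed once the inputs are given. Summing the square roots of (C4) bounds $\sum_{t\le t_1}\|m_t\|_D$ by $C\ell^2n^{-a_2}$.

For $p=\infty$ in the covering version, $A$ is a constant, so
$$
\sum_{t\le t_1}m_t\le C\bar z\bar v_{t_1}\le C\Psi_\infty .
$$
Every live $t$ is at most $C\ell t_1$, so Lemma A.3(c) gives $\max_t\chi_t\le C\sqrt\ell\,\Psi_\infty$. Step 1 and (C1) complete the proof. ∎

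### Proof of Theorem 2

We first show that, with confidence $1-5e^{-\ell}$,
$$
\|\xi_t\|_{D,t}\le3\ell W_t\qquad\text{for all }t\in\mathcal T'.\tag{C5}
$$
Condition on the inputs and put $P_t=\mathbb K(\mathbb K+n/t)^{-1}$. These matrices increase with $t$, satisfy $0\preceq P_t\preceq I$, and have trace $\mathcal N_D(1/t)$. The bound on $g_t$ gives $\|\xi_t\|_{D,t}^2\le4\,\varepsilon^\top P_t\varepsilon/n$, where $\varepsilon$ is the noise vector.

For $k\ge1$, group together the $t\in\mathcal T'$ with $2^{k-1}\le\operatorname{Tr}P_t+1<2^k$. Let $P$ be the largest matrix in a nonempty group, and consider the event
$$
\varepsilon^\top P\varepsilon>16\ell^2M^22^k .
$$
By (I1), applied to $P^{1/2}\varepsilon$ with $\sigma^2=M^22^k$ and $h=M$, its probability is at most $4e^{-2\ell}$. The quadratic form has mean at most $M^22^k$ and variance at most $12M^42^k$, so Chebyshev's inequality also bounds the probability by $2^{-k}$. It is therefore at most the geometric mean $2e^{-\ell}2^{-k/2}$. Summing over $k$ proves (C5).

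Let $t_*$ be the largest power of two not exceeding $\max\{1,\bar t\,(10\ell)^{-1/(2r)}\}$. If $t_*>1$, then
$$
t_*\le t_*^{2r}\le\frac n{10\ell\,(\mathcal N(1/t_*)+1)},
$$
and Lemma A.1 gives $P(E_{t_*}^c)\le10e^{-\ell}$. If $t_*=1$, the event $E_{t_*}$ is certain. Work on $E_0\cap E_{t_*}$ and on the event (C5). There we have $W_{t_*}\le C\bar t^{-r}$ and $t_*^{-r}\le C\sqrt\ell\,\bar t^{-r}$.

If $\hat t\le t_*$, Definition 2 and Lemma A.2 give
$$
\|f_{\hat t}-f_\rho\|_{D,t_*}\le15\ell W_{t_*}+B_{t_*}\le C\ell\,\bar t^{-r}.
$$
If $\hat t>t_*$, the comparison fails for $\hat t/2$ at some $t'\ge\hat t$. Since $\|b_{t'}-b_{\hat t/2}\|_{D,t'}\le B_{\hat t}$, we get $12\ell W_{t'}<B_{\hat t}+6\ell W_{t'}$. Thus $3\ell W_{\hat t}\le B_{\hat t}/2$, and
$$
\|f_{\hat t}-f_\rho\|_{D,t_*}\le\sqrt{\hat t/t_*}\,\|f_{\hat t}-f_\rho\|_{D,\hat t}\le\tfrac32\sqrt{\hat t/t_*}\,B_{\hat t}\le C\sqrt\ell\,t_*^{-r}\le C\ell\,\bar t^{-r}.
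$$
By (A2) and $t_*\le\bar t$, each of the three quantities in the theorem is at most $\sqrt2\,\|f_{\hat t}-f_\rho\|_{D,t_*}$. ∎

## Appendix D: Proof of Theorem 3

**The kernels.** We take
$$
K(x,x')=\sum_{j\ge1}\lambda_j\sum_{k=1}^{N_j}\phi_{j,k}(x)\phi_{j,k}(x'),
$$
where the $\phi_{j,k}$ are orthonormal in $L^2(\rho_X)$.

If $s<\alpha$, level $j$ consists of $N_j=\lceil2^{js}\rceil$ atoms, each of mass $\mu_j=c_*2^{-j\alpha}$, where $c_*$ normalizes the total mass. Let $\phi_{j,k}$ be $\mu_j^{-1/2}$ times the indicator of the $k$th atom, and put $\lambda_j=c_*2^{-j}$. At such an atom,
$$
K(x,x)=2^{-j(1-\alpha)}\le1,\qquad\mathcal N_x(1/t)=\frac1{\mu_j}\,\frac{t\lambda_j}{1+t\lambda_j}\le\frac{(t\lambda_j)^\alpha}{\mu_j}\le Ct^\alpha .
$$

If $s=\alpha$, take the Haar wavelets on $[0,1)$ with Lebesgue measure. Put $N_j=2^j$, $\mu_j=2^{-j}$ and $\lambda_j=c_*2^{-j/s}$, with $c_*$ so small that $K(x,x)\le1$. In this case $\mathcal N_x=\mathcal N$.

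In both cases $\sigma_i\asymp i^{-1/s}$ and Assumption 3 holds. For large $t$, the *level of size $t$* is the first level with $\lambda_j\le1/t$. Dropping the index $j$, this level has
$$
\lambda\asymp t^{-1},\qquad N\asymp t^s,\qquad\mu\asymp t^{-\alpha}.
$$
Its functions $\phi_k$ have disjoint supports, and $\|\phi_k\|_p=\mu^{-\vartheta}$. A function $f$ in their span satisfies Assumption 2 if $\|f\|_\rho\le R\lambda^r$. The law $P_f$ of the sample satisfies
$$
\mathrm{KL}(P_f\|P_0)=n\|f\|_\rho^2/(2M^2).
$$

**Proof of (a).** We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). Suppose that $J\ge16$ functions are $2\Delta$-separated and satisfy $\mathrm{KL}(P_f\|P_0)\le\frac14\log J$. Then for every estimator, under one of these functions, the error is at least $\Delta$ with probability at least $1/2$.

For $p<p^*$, take the level of size $t_0=n^{1/(2r+s)}$. The Varshamov–Gilbert lemma provides at least $2^{N/8}$ vectors $\omega\in\{0,1\}^N$ at mutual Hamming distance at least $N/8$. Put $f_\omega=cn^{-1/2}\sum_k\omega_k\phi_k$. For small $c$, these functions satisfy Assumption 2 and the divergence condition. Their separation is at least
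$$
cn^{-1/2}(N/8)^{1/p}\mu^{-\vartheta}\asymp n^{-a_p}.
$$

For $p\ge p^*$, take the level of size $(n/\log n)^{1/(2r)}$ and the $N$ functions $c\sqrt{\log n/n}\,\phi_k$. Since $\log N\asymp\log n$, both conditions again hold for small $c$. The separation is at least
$$
c\sqrt{\log n/n}\,\mu^{-\vartheta}\asymp(\log n/n)^{a'_p}.
$$

The bound for $p=\infty$ also holds within the class of kernels that satisfy the covering condition. If $\alpha<1$, the kernels above satisfy it, because the contribution of level $j$ to $\|K_x\|_K^2$ decays geometrically. If $\alpha=1$, merge all atoms outside the level in use into one point with $K_x=0$. This gives a kernel on $O(n)$ points, now depending on $n$, to which the same argument applies.

**Proof of (b).** Take the level of size $t_2=n^{1/(2r+2s/p)}$, with atoms $u_1,\dots,u_N$, and put $f_\rho=R\lambda^r\phi_1$. Let $n_k$ be the number of observations at $u_k$, and let $\bar y_k$ be their mean response. Since the kernel is diagonal,
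$$
f_t(u_k)=q_{k,t}\,\bar y_k,\qquad q_{k,t}=1-\Big(1-\frac{\lambda n_k}{n\mu}\Big)^t .
$$
The quantities $n\mu$, $N$ and $\sqrt n\lambda^r\asymp t_2^{s/p}$ all grow like positive powers of $n$. By binomial and Gaussian tail bounds, the following hold with probability tending to one:

- $n\mu/2\le n_k\le2n\mu$ for every $k$;
- $|\bar y_1|\le2f_\rho(u_1)$;
- $|\bar y_k|\ge c(n\mu)^{-1/2}$ for at least $N/4$ indices $k\ge2$.

If $t\lambda\le1/8$, then $q_{1,t}\le1/4$. The error at $u_1$ is at least $f_\rho(u_1)/2$, so
$$
\|f_t-f_\rho\|_p\ge\tfrac12R\lambda^r\mu^{-\vartheta}.
$$
If $t\lambda>1/8$, then $q_{k,t}\ge1-e^{-1/16}$ for every $k$, so
$$
\|f_t-f_\rho\|_p\ge cN^{1/p}n^{-1/2}\mu^{-\vartheta}.
$$
Both bounds are of order $t_2^{\alpha\vartheta-r}$, which is the stated rate.

**Proof of (c).** For $\alpha=1$, the vectors $K_{u_k}$ are orthonormal. For every level and every sign vector $\omega\in\{-1,1\}^N$, adjoin a point $x_\omega$ of mass zero with
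$$
K_{x_\omega}=N^{-1/2}\sum_k\omega_kK_{u_k}.
$$
This affects neither Assumption 3 nor parts (a) and (b).

Take the level of size $bt_0$, where $b\ge1$ is a constant to be chosen. Put $h=R\lambda^{r-1/2}$ and $f_\omega=hK_{x_\omega}$. Then $h\le R\gamma_n$, and $h\asymp\gamma_n$ for fixed $b$.

Let $\rho^\omega$ have regression function $f_\omega$ and marginal $(1-\frac1{8n})\rho_X+\frac1{8n}\delta_{x_\omega}$. Under this marginal, $K_{x_\omega}$ is an eigenvector of the integral operator with eigenvalue at least $\lambda$, and the effective dimension has grown by at most one. So $\rho^\omega$ satisfies the assumptions. Its sample law is within $1/8$ of $P_{f_\omega}$ in total variation.

Suppose that the conclusion fails for every $\rho^\omega$. The error at $x_\omega$ is at most $(8n)^{1/p}$ times the $L^p$ error. Hence, if $c$ is small enough in terms of $b$, each event
$$
F_\omega=\big\{\|\tilde f\|_K\le C_2\gamma_n,\ \ \tilde f(x_\omega)\ge h/2\big\},\qquad C_2=C_1+R,
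$$
has $P_{f_\omega}(F_\omega)\ge1/2$.

For a fixed function $\tilde f$, Hoeffding's inequality shows that the proportion of sign vectors for which $F_\omega$ holds is at most $\exp\{-Nh^2/(8C_2^2\gamma_n^2)\}$. By averaging, $P_0(F_\omega)$ obeys the same bound for some $\omega$. The inequality $\mathrm{KL}(P\|Q)\ge P(F)\log(1/Q(F))-\log2$ then gives
$$
\frac{Nh^2}{16C_2^2\gamma_n^2}\le\frac{n\lambda h^2}{2M^2}+\log2 .
$$
Here $N/\gamma_n^2\asymp b^sn/t_0$ and $n\lambda\asymp n/(bt_0)$, with constants independent of $b$. Choose $b$ so large that the left side is at least twice the first term on the right. The left side is then at most $2\log2$. But it is of order $t_0^s$, which tends to infinity. This contradiction proves (c). ∎
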